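# Restricted Boltzmann Machines Need Fewer Hidden Units than Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Le Roux and Bengio showed that a Restricted Boltzmann Machine (RBM) with $k+1$ hidden units can approximate any distribution supported on $k$ vectors of $\{0,1\}^n$. We prove that
$$O\left(\frac{k}{\log k}\,\log\frac{2n}{\log k}\right)$$
hidden units suffice, whatever the vectors and their probabilities. This is $o(k)$ as soon as $k$ grows faster than every polynomial in $n$. A counting argument shows that order $k/\log k$ units are necessary. Our bound is therefore always within a factor $O(\log n)$ of the truth, and when $k$ is exponential in $n$ it has the optimal order $k/n$.

## 1 Introduction

An RBM is meant to be a distributed representation, in which each hidden unit helps to describe many examples. The universal approximation theorem of Le Roux and Bengio (2008, Theorem 2.4) does not use this ability. It assigns a hidden unit to each of the $k$ vectors of positive probability, and obtains an arbitrarily small KL divergence with $k+1$ units. A related construction appears in Freund and Haussler (1992).

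That theorem has been refined in two ways. Montúfar and Ay (2011) let one unit handle two vectors that differ in a single bit, and used the visible biases as well. Montúfar, Rauh, and Ay (2011) extended this to product distributions on disjoint subcubes. On a support with no two adjacent vectors, both results give $k-1$ units. Other work ignores the support and counts interactions (Younes, 1996). In this way Montúfar and Rauh (2017) reached $O(2^n\log n/n)$ units, which improves on $k$ only when $k$ is at least of that order. For $k\le 2^n/n$, we know of no published worst-case bound below $k-1$.

We show here that hidden units can be shared between examples for every sufficiently large support, with no assumption of randomness, general position or structure. For $k\ge n^d$ the saving is a factor of order $d$. For $k=2^{n/2}$, for instance, it is a factor of order $n$, and no greater saving is possible. The construction reads the visible units in a fixed order and uses those already read to select the examples on which a hidden unit acts. Either the examples lie in affine subspaces of small dimension, and their next bits are cheap to predict, or they do not, and two hidden units can select many of them at once. These are results about representation only: the constants are very large, and the weights are unbounded.

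### 1.1 Background on RBMs

#### 1.1.1 Definition and notation

An RBM with $n$ visible and $m$ hidden binary units has joint distribution $p(\mathbf v,\mathbf h)\propto\exp(\mathbf h^TW\mathbf v+b^T\mathbf v+c^T\mathbf h)$. Writing $W_i$ for the rows of $W$ and summing over $\mathbf h$ gives
$$p(\mathbf v)\propto e^{F(\mathbf v)},\qquad F(\mathbf v)=b^T\mathbf v+\sum_{i=1}^m\phi(W_i\mathbf v+c_i),\qquad \phi(s)=\ln(1+e^s).$$
Adding a hidden unit thus adds $\phi$ of an affine function to $F$.

Let $m(n,k)$ be the least $m$ with the following property: for every distribution $p_0$ on $\{0,1\}^n$ with at most $k$ support points, the infimum of $KL(p_0\|p)$ over RBMs with $m$ hidden units is $0$. The theorem of Le Roux and Bengio states that $m(n,k)\le k+1$.

We write $\log$ for the logarithm in base 2. For $2\le k\le 2^n$ we put
$$L=\log k,\qquad \Lambda=\log(2n/L)\ge1 .$$
Constants in $O(\cdot)$ are absolute unless they carry a subscript.

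#### 1.1.2 Two facts about the cube

A **flat** is an affine subspace, and $\operatorname{aff}U$ is the smallest flat containing $U$. A flat of dimension $d$ projects injectively onto some $d$ coordinates, so it contains at most $2^d$ binary vectors.

We also use Theorem 7 of Kane and Tao (2017): for every $T\subseteq\{0,1\}^t$,
$$\#\{(u_1,u_2,u_3,u_4)\in T^4:\ u_1+u_2=u_3+u_4\}\le|T|^{\log 6},\tag{1}$$
where addition is in $\mathbb Z^t$ and $\log 6<2.6$.

## 2 Hidden Units can be Shared between Examples

### 2.1 Selecting Many Examples at Once

A subset $U$ of $P\subseteq\{0,1\}^t$ is **isolated in $P$** if it is affinely independent and $P\cap\operatorname{aff}U=U$. Single points are always isolated. Two parallel hyperplanes can separate an isolated set from the rest of $P$, as in the construction of Baum (1988) for points in general position.

Binary vectors can be far from general position. For the whole cube, large isolated sets are provided by the theorem of Odlyzko (1988) on subspaces spanned by random sign vectors. We need them for an arbitrary $P$, and inside a prescribed, much smaller subset $T$.

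**Lemma 2.1.** *There are absolute constants $c_0>0$ and $k_0$ such that the following holds for $k\ge k_0$. Let $T\subseteq P\subseteq\{0,1\}^t$ with $|P|\le k$ and $|T|\ge k^{0.99}$, and let $1\le R\le k^{0.001}$. If no flat of dimension at most $R$ contains more than $\sqrt k$ points of $T$, then some subset of $T$ with at least $c_0R$ points is isolated in $P$.*

The proof is in section 5.1. It combines (1) with a sampling argument in the spirit of Katz and Trevisan (2000). It also sorts coefficient vectors by their largest dissociated subset, a device from inverse Littlewood–Offord theory (Tao & Vu, 2009).

### 2.2 From Predicting the Next Bit to an RBM

Let $S\subseteq\{0,1\}^n$ be nonempty, and let $P_t$ be the set of prefixes of length $t$ of its elements. The **children** of $x\in P_{t-1}$ are those of $x0,x1$ that lie in $P_t$.

- If $x$ has two children, it is **branching**. There are exactly $|S|-1$ branching prefixes.
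- Otherwise $x$ is **forced**. We put $y(x)=1$ if its child is $x1$, and $y(x)=-1$ if it is $x0$.

A **gate of depth $a$**, with $0\le a<n$, is a function $g(\mathbf v)=\mathbf 1[(v_1,\dots,v_a)\in A]$, where $A$ is a flat in $\mathbb R^a$. It can be evaluated on any prefix of length at least $a$. A family of gates **predicts $S$** if, for each $t=1,\dots,n$, some linear combination $f_t$ of its gates of depth less than $t$ satisfies
$$y(x)f_t(x)>0\qquad\text{for every forced }x\in P_{t-1}.$$

**Proposition 2.2.** *Suppose that $G$ gates predict $S$, and that the branching prefixes are partitioned into $N$ sets, each isolated in some $P_t$. Then every distribution with support $S$ can be approximated arbitrarily well in KL divergence by an RBM with $2G+3N$ hidden units.*

The proof is in section 5.2. As in Younes (1996) and Montúfar and Rauh (2017), the side effects of a unit are removed by units added later. Here the elimination acts on conditional probabilities, and a gate is paid for only once, however many of the $f_t$ use it.

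### 2.3 Every Support can be Predicted with Few Gates

From now on, $\kappa=10^{-5}$.

**Proposition 2.3.** *If $k$ is sufficiently large and $L\le n\le k^{\kappa}$, then every nonempty $S\subseteq\{0,1\}^n$ with $|S|\le k$ is predicted by $O(k\Lambda/L)$ gates.*

*Proof sketch.* Flats containing many prefixes vote on the next bit, as in the weighted majority algorithm (Littlestone & Warmuth, 1994). A prefix has level $j$ when the smallest dimension of a voting flat containing it is about $2^jL$. There are $O(\Lambda)$ levels.

The vote does not settle every bit. We cut the part of each example spent at level $j$ into $O(2^j+\Lambda)$ segments, each of which can be repaired by one correction from a list of size $k^{0.003}$. Many segments therefore need the same correction. Their first prefixes are not concentrated in any flat of dimension $2^{j-1}L$, so by Lemma 2.1 one gate serves order $2^jL$ of them. The cost is of order $\sum_j k(2^j+\Lambda)/(2^jL)=O(k\Lambda/L)$. □

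The full proof is in section 5.3. Two of its ideas come from circuit synthesis: grouping inputs that need the same outputs (Lupanov, 1958), and completing partial strings from a short list (Sholomov, 1969).

Together, the two propositions give our main result.

**Theorem 2.4.** *There is an absolute constant $C$ such that, for all $n$ and all $2\le k\le2^n$, every distribution on $\{0,1\}^n$ with at most $k$ support points can be approximated arbitrarily well in KL divergence by an RBM with at most*
$$C\,\frac{k}{\log k}\,\log\frac{2n}{\log k}$$
*hidden units.*

The proof is in section 5.4.

## 3 Limits on the Representational Power of RBMs

### 3.1 How Many Hidden Units are Necessary

Counting parameters shows that about $k/n$ hidden units are needed. For smaller supports, a better bound comes from adapting the observation of Chow (1961) that a threshold function is determined by a few integer sums.

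**Proposition 3.1.** *For $2\le k\le2^n$, we have $m(n,k)+1\ge \dfrac{k}{4\log(k+1)}$.*

The proof is in section 5.5. The next statement follows by substitution in Theorem 2.4 and Proposition 3.1.

**Corollary 3.2.** *Fix $0<a\le1$ and let $n$ be sufficiently large.*

1. *If $n^d\le k\le 2^n$ with $d\ge1$, then $m(n,k)=O(k/d)$. In particular, $m(n,k)=o(k)$ whenever $\log k/\log n\to\infty$.*
2. *If $2^{n^a}\le k\le2^n$, then $m(n,k)$ is $\Omega(k/\log k)$ and $O_a(k\log\log k/\log k)$.*
3. *If $2^{an}\le k\le2^n$, then $m(n,k)=\Theta_a(k/n)$.*

In the third case the RBM has $O_a(k)$ parameters. That order would be needed for the probabilities alone, even if the support were known in advance.

### 3.2 Open Questions on the Number of Hidden Units

Our two bounds differ by a factor of order $\Lambda$, and we have not closed this gap for $k=2^{o(n)}$. The factor arises because each doubling of the dimension costs the construction about $k/\log k$ units. We leave two questions:

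- Is this cost necessary? In particular, is $m(n,n^d)=\Omega_d(n^d)$ for fixed $d$?
- How much of the saving survives if the weights are bounded by a polynomial in $n$ and a fixed error is allowed?

## 4 Conclusions

One hidden unit per example is more than an RBM needs, by an unbounded factor, once the number of examples is superpolynomial in their length. This holds for every support and every choice of probabilities. The minimal number of units is determined up to a factor $O(\log(2n/\log k))$, and hence up to a constant when $k$ is exponential in $n$. Whether a learning algorithm can find such compact representations is a separate question, which our proofs do not address.

## 5 Appendix

### 5.1 Proof of Lemma 2.1

*Proof.* Put $K=2^{2000}$. After decreasing $c_0$, we may assume that $R$ is an integer and that $R\ge K$, since otherwise a single point suffices. Let $r=\lfloor R/K\rfloor\ge R/(2K)$.

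Prepend a coordinate equal to 1 to every vector, so that affine notions become linear ones. Draw $u_1,\dots,u_R$ independently and uniformly from $T$. We show that, with positive probability, $u_1,\dots,u_r$ are linearly independent and span no other point of $P$.

**Dependencies in the sample.** Let $z$ be the dimension of the space of linear relations among $u_1,\dots,u_R$. It equals the number of $i$ for which $u_i$ is in the span of its predecessors. Given the predecessors, this event has probability at most $\sqrt k/|T|\le R^{-2}$. Hence
$$\mathbb E[R^z]\le(1+1/R)^R\le e,\tag{2}$$
and $u_1,\dots,u_r$ are dependent with probability at most $r/R^2\le1/K$.

For $x\in P$, let $\omega_w(x)$ be the probability that $u_1,\dots,u_w$ are linearly independent and $x=\sum_{i\le w}\alpha_iu_i$ with every $\alpha_i\ne0$. A line contains at most two binary vectors, so spanning a new point requires $w\ge3$. The probability of failure is therefore at most
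$$\frac1K+\sum_{x\in P}\sum_{w=3}^r\binom rw\omega_w(x).\tag{3}$$
We fix $x$ and split the inner sum at $w=L/1000$.

**Long combinations.** Suppose that $(u_i)_{i\in I}$ is independent and represents $x$ with all coefficients nonzero. Extend $I$ to a subset of $\{1,\dots,R\}$ indexing a basis of the span of the sample. The coordinates of $x$ in that basis determine $I$. So there are at most $\binom Rz\le R^z$ such sets $I$.

Taking expectations in this bound gives $\binom Rw\omega_w(x)\le e$. Since $\binom rw/\binom Rw\le K^{-w}$,
$$\sum_{L/1000<w\le r}\binom rw\omega_w(x)\le2eK^{-L/1000}=2ek^{-2}.\tag{4}$$

**Two Fourier estimates.** From now on $3\le w\le\min(r,L/1000)$. Let $\mu(\theta)=\mathbb E\,e^{2\pi i\theta\cdot u_1}$ on the torus $(\mathbb R/\mathbb Z)^{t+1}$, equipped with its uniform probability measure.

We have $|\mu|\le1$ and $\|\mu\|_2^2=|T|^{-1}$, and (1) gives $\|\mu\|_4^4\le|T|^{-1.4}$. By Cauchy–Schwarz, $\int|\mu|^{10/3}\le\int|\mu|^3\le|T|^{-1.2}$. Thus
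$$\|\mu\|_{10/3}^3\le|T|^{-1.08}\le k^{-1.069}.\tag{5}$$

Next, $\|\mu\|_{10w}^{10w}$ is the probability that $u_1+\dots+u_{5w}=u_{5w+1}+\dots+u_{10w}$; note that $10w\le R$. For each subset of $\{1,\dots,R\}$ of size $10w$, put $+1$ on its first half, $-1$ on its second half and $0$ elsewhere. Each of these distinct vectors is a relation of the sample with that same probability. A space of dimension $z$ contains at most $3^z\le R^z$ vectors with entries in $\{0,\pm1\}$. By (2),
$$\|\mu\|_{10w}^{10w}\le e\Big/\binom R{10w}\le e\,(10w/R)^{10w}.$$
Consequently
$$\|\mu\|_{10w}\le\nu:=11w/R,\qquad\text{and}\qquad \nu^{-1}\le k^{0.001}.\tag{6}$$

**Counting coefficient vectors.** Call $\alpha\in(\mathbb R\setminus\{0\})^w$ *admissible* if it is the unique solution of a linear system whose coefficients and right-hand sides lie in $\{0,1\}$. Such a vector is rational, and every $\alpha$ in the definition of $\omega_w(x)$ is admissible.

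Call $I\subseteq\{1,\dots,w\}$ *dissociated* if the $2^{|I|}$ subset sums of $(\alpha_i)_{i\in I}$ are distinct. Let $D=D(\alpha)\ge1$ be the largest size of such a set, and let $I$ attain it. By maximality, every entry of $\alpha$ is a $\{0,\pm1\}$-combination of the entries indexed by $I$. So $\alpha$ lies in the column space of one of the $3^{wD}$ matrices in $\{0,\pm1\}^{w\times D}$.

That space has dimension at most $D$, so some $D$ equations of the system determine $\alpha$ within it. The number of admissible $\alpha$ with a given $D$ is therefore at most
$$3^{wD}\,2^{(w+1)D}\le8^{wD}\le k^{0.003D}.\tag{7}$$

**Short combinations.** Fix an admissible $\alpha$, and let $d$ be a common denominator of its entries. Fourier inversion gives
$$\Pr\Big[\sum_{i\le w}\alpha_iu_i=x\Big]\le\int\prod_{i\le w}|\mu(d\alpha_i\theta)|\,\mathrm d\theta .$$
Multiplication by a nonzero integer preserves the measure on the torus, so each factor has the same norms as $\mu$. We apply Hölder's inequality, with exponents whose reciprocals sum to at most 1.

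- If $D\le2$, use the exponent $10/3$ for three factors and $10w$ for the others. By (5) and (6), the integral is at most $k^{-1.069}\nu^{w-3}\le k^{-1.066}\nu^w$.
- If $D\ge3$, take a dissociated set $I$ of size $D$. The sum $\sum_{i\in I}\alpha_iu_i$ determines $(u_i)_{i\in I}$, coordinate by coordinate. By Parseval's identity, the product of these $D$ factors has 2-norm $|T|^{-D/2}$. Use the exponent 2 for this product and $10w$ for the other factors. The integral is at most $|T|^{-D/2}\nu^{w-D}\le k^{-0.494D}\nu^w$.

Summing over $\alpha$ with (7), we obtain for large $k$
$$\omega_w(x)\le\Big(2k^{-1.06}+\sum_{D\ge3}k^{-0.491D}\Big)\nu^w\le3k^{-1.06}\nu^w .$$
Moreover $\binom rw\nu^w\le(11e/K)^w\le2^{-w}$. Together with (4), this bounds (3) by $1/K+2e/k+k^{-0.06}$, which is less than 1 for large $k$. □

### 5.2 Proof of Proposition 2.2

*Proof.* For a flat $A\subseteq\mathbb R^a$, there is an affine function $\ell$ of $v_1,\dots,v_a$ that vanishes on $A$ and has $|\ell|\ge2$ at every binary vector outside $A$. To obtain it, scale a generic linear combination of the equations of $A$. We use $\ell$ in two ways.

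**A pair of units.** Let $g$ be the gate of $A$ and $\psi$ any affine function of $\mathbf v$. Write $s_+=\max(s,0)$. Checking the cases $\ell=0$, $\ell\ge2$ and $\ell\le-2$ shows that, as $M\to\infty$,
$$\phi\big(M(\ell+1)+\psi\big)+\phi\big(M(\ell-1)-\psi\big)=g\psi+M(\ell+1)_++M(\ell-1)_++o(1)\tag{8}$$
on $\{0,1\}^n$. So two units produce $g\psi$, up to a function of $v_1,\dots,v_a$ and a vanishing error.

**A triple of units.** Let $U$ be isolated in $P_{t-1}$ and take $A=\operatorname{aff}U$. For $B>0$ and an affine function $\psi$ of $v_1,\dots,v_{t-1}$, put
$$H=\phi(M\ell+\psi+2Bv_t)+\phi\big(M(\ell+1)-Bv_t\big)+\phi\big(M(\ell-1)-Bv_t\big).$$
As $M\to\infty$, the difference $H(x1)-H(x0)$ tends to $0$ for $x\in P_{t-1}\setminus U$. For $x\in U$ it tends to
$$\phi(\psi(x)+2B)-\phi(\psi(x))-B .$$
This expression takes every value in $(-B,B)$ as $\psi(x)$ varies. Since $U$ is affinely independent, $\psi$ can be prescribed freely on $U$. Taking $B$ large, we can therefore prescribe the limiting differences on $U$ arbitrarily.

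**Backward induction.** Let $p_0$ have support $S$, and fix $\varepsilon>0$. For any real function $F$ on the cube, let $p_F\propto e^F$. Adding to $F$ a function $H$ of $v_1,\dots,v_t$ does not change $p_F(v_s\mid v_1,\dots,v_{s-1})$ for $s>t$. It adds $H(x1)-H(x0)$ to the log-odds of $v_t$ given the prefix $x$.

Say that bit $s$ is *fitted* if $|p_F(v_s=1\mid x)-p_0(v_s=1\mid x)|<\varepsilon$ for all $x\in P_{s-1}$. This property survives small perturbations of $F$.

We treat $t=n,n-1,\dots,1$ in turn and maintain the following invariant. Before step $t$, all bits $s>t$ are fitted, and $F$ is a sum of hidden units and of terms $g\psi_g$, one for each gate $g$ of depth less than $t$, with $\psi_g$ affine. Initially $F=0$ and every $\psi_g=0$. Step $t$ has three parts.

1. Add a large positive multiple of $v_tf_t$ to $F$. This only changes the functions $\psi_g$. Since $y(x)f_t(x)>0$, the conditional probability at each forced $x\in P_{t-1}$ comes within $\varepsilon$ of its target, which is 0 or 1.
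2. Add a triple for each set of the partition that lies in $P_{t-1}$. The target log-odds at a branching prefix are finite, so we can choose the limiting differences to correct them exactly. For large $M$, bit $t$ is fitted.
3. For each gate of depth $t-1$, replace $g\psi_g$ by the pair (8). This adds a function of $v_1,\dots,v_{t-1}$ and an arbitrarily small error. All bits $s\ge t$ remain fitted.

The first two parts add functions of $v_1,\dots,v_t$ only, so they do not affect later bits. The invariant is thus preserved.

At the end, $F$ is a sum of $2G+3N$ hidden units and every bit is fitted. By the chain rule, $p_F(\mathbf v)\to p_0(\mathbf v)$ for each $\mathbf v\in S$ as $\varepsilon\to0$. Hence $KL(p_0\|p_F)\to0$. □

### 5.3 Proof of Proposition 2.3

*Proof.* **Voting flats.** For each $\tau=1,\dots,n-1$, repeatedly remove from $P_\tau$ a set of $\lceil\sqrt k\rceil$ remaining points whose affine hull has the least possible dimension. Stop when too few points remain. Let $\mathcal A$ be the list of all these hulls, together with $\mathbb R^n$. Then $|\mathcal A|\le n\sqrt k\le k$.

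For $A\subseteq\mathbb R^\tau$ in $\mathcal A$, let $A^t$ be its projection onto the first $t$ coordinates if $t\le\tau$, and the empty set otherwise. Put $J=\lceil\log(n/L)\rceil\le\Lambda$. For $0\le j\le J$ and $x\in\{0,1\}^t$, define
$$Q_j(x)=\sum_{\substack{A\in\mathcal A:\ \dim A\le2^jL\\ x\in A^t}}2^{-(\dim A^t)/2^j}.$$
Each term lies in $[1/k,1]$, so $Q_j(x)$ is either $0$ or in $[1/k,k]$. Extending $x$ cannot increase $Q_j(x)$. Also $Q_J>0$, because $\mathbb R^n\in\mathcal A$.

The **level** of a prefix $x$ is the least $j$ with $Q_j(x)>0$. It cannot decrease from a prefix to its child. We claim that, for $t<n$,
$$\text{no flat of dimension}\le2^{j-1}L\text{ contains more than }\sqrt k\text{ elements of }P_t\text{ of level }j.\tag{9}$$
This is trivial for $t=0$, and for $j=0$ it follows from section 1.1.2. In the other cases, suppose that such elements exist. While they all remain, the greedy procedure for $\tau=t$ must continue and remove a set of dimension at most $2^{j-1}L$. That set contains none of them, since $Q_{j-1}$ vanishes on them. The procedure would never stop, a contradiction.

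For $x\in P_{t-1}$, the **vote** of level $j$ is $\Delta_j(x)=Q_j(x1)-Q_j(x0)$. The sets $\{x:(x,0)\in A^t\}$ and $\{x:(x,1)\in A^t\}$ are flats or empty. So each vote on bit $t$ is a linear combination of gates of depth $t-1$, and all the votes together use at most $2n^2\sqrt k$ gates.

**A poor vote decreases $Q_j$.** Let $x\in P_{t-1}$ be forced and of level $j$. Let $x'$ be its child and $x''$ its other extension. Define
$$\gamma(x)=\frac{y(x)\Delta_j(x)}{Q_j(x)},\qquad\delta(x)=1-\frac{Q_j(x')}{Q_j(x)}\in[0,1].$$
Split the terms of $Q_j(x)$ according to whether $A^t$ contains only $x'$, only $x''$, both, or neither. Call the corresponding fractions of $Q_j(x)$ respectively $q_+,q_-,q_2,q_0$.

If $A^t$ contains both extensions, its dimension exceeds that of $A^{t-1}$ by one. If it contains exactly one, the dimensions are equal, since otherwise it would contain the whole line above $x$. With $\rho=2^{-1/2^j}$, we obtain
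$$\gamma=q_+-q_-,\qquad1-\gamma=q_2+2q_-+q_0,\qquad\delta=(1-\rho)q_2+q_-+q_0 .$$
Since $2^{-j-1}\le1-\rho\le1/2$, it follows that
$$\gamma\ge-\delta,\qquad\gamma\ge1-2^{j+1}\delta.\tag{10}$$

We call $x$ **safe** if $\gamma\ge1/2$, **doubtful** if $-1/4<\gamma<1/2$, and **wrong** if $\gamma\le-1/4$. Its **scale** is $s(x)=\lceil\log Q_j(x)\rceil$. Scales lie in a fixed set of at most $3L$ integers.

**Segments.** A *run* is a maximal sequence of forced prefixes of equal level, each the child of the previous one. A maximal chain of forced prefixes starts at the empty prefix or at a child of a branching prefix, and it contains at most one run of each level. So each level has at most $2k$ runs.

Along a run of level $j$, the value of $Q_j$ stays in $[1/k,k]$. The product of $1-\delta(x)$ over all its prefixes but the last is therefore at least $k^{-2}$. Summing over the whole run,
$$\sum_x\delta(x)\le2\ln k+1\le2L .$$
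By (10), the run has at most $2^{j+3}L$ doubtful prefixes and at most $8L$ wrong ones. Its scales are nonincreasing.

Put $\beta=\lfloor L/1000\rfloor$ and $\sigma=\lfloor\kappa L/\Lambda\rfloor$. Since $\Lambda\le\log n\le\kappa L$, we have $\sigma\ge1$, and hence $\sigma\ge\kappa L/(2\Lambda)$.

Cut each run into consecutive **segments**, each with at most $\beta$ doubtful prefixes, at most $\sigma$ wrong prefixes and at most $\sigma$ distinct scales. This takes at most $1+2^{j+3}L/\beta+11L/\sigma$ segments per run. The number of segments of level $j$ is thus
$$N_j=O\big(k(2^j+\Lambda)\big).\tag{11}$$

**Corrections.** Fix a list $\Xi$ of $n2^{\beta+1}$ strings in $\{\pm1\}^n$ such that every assignment of signs to at most $\beta$ positions extends to a string in $\Xi$. Such a list exists, because a random one fails with probability at most $3^ne^{-2n}<1$.

Consider a segment $x_a,\dots,x_{a'-1}$ of level $j$, where $x_i$ has length $i$. Choose $\xi\in\Xi$ with $\xi_t=y(x_{t-1})$ whenever $x_{t-1}$ is doubtful. The **correction** of the segment is the vector $\eta\in\mathbb R^n$ that vanishes outside $a<t\le a'$, and is given in that range by
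$$\eta_t=\begin{cases}2^{s(x)+1}\,y(x)&\text{if }x=x_{t-1}\text{ is wrong},\\[2pt] 2^{s(x)-2}\,\xi_t&\text{if }x=x_{t-1}\text{ is doubtful or safe}.\end{cases}$$
For every $x=x_{t-1}$ in the segment,
$$y(x)\big(\Delta_j(x)+\eta_t\big)>0.\tag{12}$$
To check this, write $Q=Q_j(x)$, so that $Q\le2^{s(x)}<2Q$.

- If $x$ is wrong, then $y\Delta_j\ge-Q$ and $y\eta_t\ge2Q$.
- If $x$ is doubtful, then $y\Delta_j>-Q/4$ and $y\eta_t\ge Q/4$.
- If $x$ is safe, then $y\Delta_j\ge Q/2$ and $|\eta_t|<Q/2$.

**There are few corrections.** The **type** of a segment is the pair $(j,\eta)$. Because scales are nonincreasing, the type is determined by $j,a,a',\xi$ and four sets: the scales that occur, the positions where the scale changes, the wrong positions with $y=1$, and the wrong positions with $y=-1$.

Each set has at most $\sigma$ elements, taken from a fixed set of size at most $3n$. It can be chosen in at most $(3en/\sigma)^\sigma$ ways, and
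$$\sigma\log\frac{3en}\sigma\le\frac{\kappa L}\Lambda\Big(\Lambda+\log\frac{3e\Lambda}\kappa\Big)\le\kappa L\Big(2+\log\frac9\kappa\Big)\le\frac L{4000}.$$
So there are at most $n^3\cdot n2^{\beta+1}\cdot k^{0.001}\le k^{0.003}$ types.

**Sharing gates.** Fix a type $(j,\eta)$. The support of $\eta$ determines $a$ and $a'$. The first prefixes of the segments of this type are therefore distinct elements of the same $P_a$, all of level $j$.

While at least $k^{0.99}$ of them remain, apply Lemma 2.1 to the remaining set, with $P=P_a$ and $R=2^{j-1}L\le n$. Its hypothesis holds by (9). Remove the resulting isolated set, which has at least $c_02^{j-1}L$ elements. When fewer than $k^{0.99}$ prefixes remain, split them into single points.

To each set $U$ obtained in this way, attach the gate $g_U$ of $\operatorname{aff}U$, which has depth $a$, together with the level $j$ and the correction $\eta^U=\eta$. By (11), the total number of gates, votes included, is at most
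$$2n^2\sqrt k+k^{0.993}+\sum_{j=0}^J\frac{N_j}{c_02^{j-1}L}=O\Big(\frac{k(J+1+\Lambda)}L\Big)=O\Big(\frac{k\Lambda}L\Big).$$

**The gates predict $S$.** For large $M$, put
$$f_t=\sum_{j=0}^JM^{-j}\Big(\Delta_j+\sum_{U\text{ of level }j}\eta^U_t\,g_U\Big),$$
omitting the terms with $\eta_t^U=0$. Only gates of depth less than $t$ appear.

Let $x\in P_{t-1}$ be forced and of level $j$, and suppose that $\eta_t^Ug_U(x)\ne0$. Then $a<t\le a'$ for the type of $U$. The prefix of $x$ of length $a$ lies in $P_a\cap\operatorname{aff}U=U$, so it starts a segment of that type. All prefixes in this segment are forced, so $x$ is its member of length $t-1$.

Thus $x$ receives the correction of its own segment exactly once, and no other correction. Also $\Delta_i(x)=0$ for $i<j$, since $Q_i(x)=0$. The leading term of $f_t(x)$ is therefore $M^{-j}(\Delta_j(x)+\eta_t)$. By (12), $y(x)f_t(x)>0$ once $M$ is large enough. □

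### 5.4 Proof of Theorem 2.4

*Proof.* For bounded $k$, the result follows from the bound $m(n,k)\le k+1$ of Le Roux and Bengio (2008), by enlarging $C$. The same bound suffices when $k$ is large and $n>k^\kappa$, since then $\Lambda\ge\kappa L-\log L\ge\kappa L/2$.

Assume now that $k$ is large and $L\le n\le k^\kappa$. By Proposition 2.3, the support is predicted by $G=O(k\Lambda/L)$ gates.

It remains to partition the branching prefixes. A flat of dimension at most $L/2$ contains at most $\sqrt k$ binary vectors. Hence Lemma 2.1 applies with $R=L/2$ to any set of at least $k^{0.99}$ branching prefixes of a given length. For each length, remove isolated sets as long as the lemma applies, and split the rest into single points. There are fewer than $k$ branching prefixes in all, so the number of sets is
$$N\le\frac{2k}{c_0L}+nk^{0.99}=O(k/L).$$
Proposition 2.2 then gives an RBM with $2G+3N=O(k\Lambda/L)$ hidden units. □

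### 5.5 Proof of Proposition 3.1

*Proof.* Let $m=m(n,k)$. For each $S\subseteq\{0,1\}^n$ of size $k$, choose a sequence of RBMs with $m$ hidden units whose visible marginals converge to the uniform distribution on $S$. Passing to a subsequence, their joint distributions converge to some $q_S$. For each $\mathbf v\in S$, choose $\mathbf h^S_{\mathbf v}$ with $q_S(\mathbf v,\mathbf h^S_{\mathbf v})>0$, and put
$$\Gamma(S)=\sum_{\mathbf v\in S}\begin{bmatrix}1\\ \mathbf h^S_{\mathbf v}\end{bmatrix}\begin{bmatrix}1\\ \mathbf v\end{bmatrix}^T\in\{0,\dots,k\}^{(m+1)\times(n+1)}.$$

For any fixed RBM $p$, the sum $\sum_{\mathbf v\in S}\ln p(\mathbf v,\mathbf h^S_{\mathbf v})$ is a linear function of $\Gamma(S)$. If $\Gamma(S')=\Gamma(S)$, it follows that
$$\prod_{\mathbf v\in S'}p(\mathbf v,\mathbf h^{S'}_{\mathbf v})=\prod_{\mathbf v\in S}p(\mathbf v,\mathbf h^S_{\mathbf v}).$$
Along the sequence chosen for $S$, the right-hand side has a positive limit. So every element of $S'$ has positive probability under $q_S$, which forces $S'=S$. Thus $\Gamma$ is injective. Since $\binom{2^n}k\ge(2^n/k)^k$, we obtain
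$$(m+1)(n+1)\log(k+1)\ge k(n-\log k).\tag{13}$$

The visible marginals are rational functions of $(m+1)(n+1)-1$ exponentiated parameters. They form a semialgebraic set of at most that dimension, and taking the closure does not change the dimension (Bochnak, Coste, & Roy, 1998, section 2.8). The closure contains a simplex of dimension $k-1$, so $(m+1)(n+1)\ge k$.

Multiplying this last inequality by $\log(k+1)$ and adding (13) gives $2(m+1)(n+1)\log(k+1)\ge kn$. The claim follows from $n/(n+1)\ge1/2$. □
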